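# Sharp Limits for Estimating the Eigenstructure of High-Dimensional Approximate Factor Models from Second Moments Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate factor model restricts the idiosyncratic errors only through second moments: they are uncorrelated with the factors, and their covariance has eigenvalues at most $b$. We determine how weak a factor can be under this condition alone. We consider $n$ i.i.d. observations in dimension $p$ with $p/n\to\infty$, a known $b$, and a known, fixed number of factors of comparable strength. Let $\lambda$ be the smallest factor eigenvalue and $\theta=(\lambda/b)\sqrt{n/p}$. For spherically symmetric factors, the minimax threshold for recovering part of every factor is $\theta=(\mathbb E|f|^{4/3})^{-3/2}$, where $f$ is one standardized factor. For Gaussian factors this is $1.320\ldots$, whereas the classical threshold is $1$. If the factors are Gaussian and the errors are independent of them but otherwise arbitrary, the threshold returns to $1$, and the minimax error of linear scores for the weakest factor is exactly $\min(1,\theta^{-2})$. Above these thresholds the factor eigenvalues are estimated consistently. For separated eigenvalues of order $p/n$ and sign-symmetric factors without an atom at zero, we also find the exact minimax risk for the eigenvectors. The estimators run in polynomial time if the factors have four moments and $p/n\gg(\log\log n)^4$.

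## 1 Introduction

Large panels of asset returns and macroeconomic series are usually summarized by a few latent factors. What remains after the factors are removed is seldom Gaussian. It has heavy tails, its coordinates are dependent, and its volatility may move with the factors. The approximate factor model of Chamberlain and Rothschild (1983) allows all of this. It writes

$$Y_i=Bf_i+\epsilon_i,\qquad i=1,\ldots,n,$$

with $Y_i\in\mathbb R^p$ and $f_i\in\mathbb R^k$. It asks only that $\epsilon_i$ be uncorrelated with $f_i$, that the eigenvalues of $\Sigma_e=\mathrm{Cov}(\epsilon_i)$ stay below some $b$, and that the nonzero eigenvalues of $BB^T=U\Lambda U^T$ diverge.

Estimation theory for this model assumes a good deal more. Principal components have been analyzed under higher-moment and weak-dependence conditions (Bai and Ng, 2002, 2023; Bai, 2003), or for errors that are linear transformations of independent variables (Onatski, 2012; Wang and Fan, 2017). Corrections for heteroskedasticity use sub-Gaussian tails (Zhang, Cai and Wu, 2022; Abbe, Fan and Wang, 2022). Robust methods give convergence rates under heavy tails, often through elliptical symmetry (Fan, Liu and Wang, 2018; He et al., 2022; see also Cen, Yan and Cho, 2026). Kim and Lee (2026), whose formulation we follow, leave $\Sigma_e$ unstructured apart from bounds on its eigenvalues. They study Bayesian estimation of $(U,\Lambda)$ when $p/n\to\infty$ and $p/(n\lambda_j)$ is bounded, for Gaussian data.

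For isotropic Gaussian errors the limits are known exactly. There is a phase transition (Baik, Ben Arous and Péché, 2005; Paul, 2007), and for $p/n\to\infty$ it occurs where $\theta_j=(\lambda_j/b)\sqrt{n/p}$ equals one (Feldman, 2023; Montanari and Wu, 2024). The closest distribution-free result we know is that of Ding, Hopkins and Steurer (2020). They reach the Gaussian threshold in a spiked Wigner model with two moments. Their noise entries are independent, and the correlation they obtain is positive but not shown to be optimal.

In this paper we find the corresponding limits when the errors satisfy nothing beyond the Chamberlain–Rothschild condition. The observations are i.i.d., $p/n\to\infty$, the factors have comparable strength, and $k$ and $b$ are known. There are three contributions.

First, we find a new threshold. For spherically symmetric factors, it is possible to recover part of every factor when $\theta_k(\mathbb E|f^{(1)}|^{4/3})^{3/2}>1$, and impossible in the worst case when this quantity is below one. Here $f^{(1)}$ is the first coordinate of $f$. For Gaussian factors, replacing independence by zero correlation costs about 74% more observations.

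Second, we show that if the errors are independent of Gaussian factors, then Gaussian errors are exactly least favorable. One estimator matches the Gaussian error $\min(1,\theta_j^{-2})$ for every error law in the class, with no access to that law.

Third, we estimate $\Lambda$ consistently above the thresholds. For separated eigenvalues of order $p/n$, and under a symmetry condition on the factors, we give the exact minimax risk for the columns of $U$. It depends on $\mathbb E|f^{(j)}|$.

Several tools are borrowed. Our recursion is a block version of the self-avoiding walks of Hopkins and Steurer (2017) and Ding, Hopkins and Steurer (2020). Kong and Valiant (2017) use related products of Gram entries. Normalized observations appear in Locantore et al. (1999), and the device of building a list and then selecting from it appears in Charikar, Steinhardt and Valiant (2017). The lower bound for the new threshold uses the second moment method, as in Banks et al. (2018) and Perry et al. (2018). Thresholds for a given variance profile were studied by Guionnet et al. (2022).

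Section 2 defines the model and the loss, and Section 3 describes the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Identification Target

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preccurlyeq$ for the positive semidefinite order. The $i$th singular value of a matrix is $\mathrm{sv}_i(\cdot)$, and $e_j$ is the $j$th coordinate vector. The set of $p\times k$ matrices with orthonormal columns is $\mathbb V_{p,k}$. For a random variable or vector, $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The coordinates of $f$ are $f^{(1)},\ldots,f^{(k)}$.

### 2.2 Approximate Factor Model

Let $F$ be a law on $\mathbb R^k$ with mean zero and covariance $I_k$. The pairs $(f_i,\epsilon_i)$ are i.i.d. copies of $(f,\epsilon)$, and

$$Y=Bf+\epsilon,\qquad B=U\Lambda^{1/2},\qquad U=(u_1,\ldots,u_k)\in\mathbb V_{p,k},$$

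where $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_k)$ and $\lambda_1\ge\cdots\ge\lambda_k>0$. The class $\mathcal P(\Lambda)$ contains every $U$ and every joint law of $(f,\epsilon)$ with

$$f\sim F,\qquad \mathbb E\epsilon=0,\qquad \mathbb E[f\epsilon^T]=0,\qquad \Sigma_e\preccurlyeq bI_p.$$

The subclass in which $\epsilon$ is independent of $f$ is $\mathcal P_{\rm ind}(\Lambda)$. We write $\Sigma=BB^T+\Sigma_e$ and

$$\theta_j=\frac{\lambda_j}{b}\sqrt{\frac np},\qquad d_j=\frac{bp}{n\lambda_j},\qquad \kappa=\min_{\|a\|=1}\|a^Tf\|_{L^{4/3}}^2\in(0,1].$$

The error law may change with $n$. For example, $\epsilon$ may equal $\pm\sqrt{bp}\,e_l$ with a random sign and a uniform index $l$. If $p\ll n^2$, some pairs of observations then share an index and produce off-diagonal Gram entries of order $p$. A factor with bounded $\theta_j$ contributes only $n\lambda_j=o(p)$ to the spectrum of the Gram matrix. Deleting the diagonal or normalizing the observations does not remove such entries.

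### 2.3 Factor Scores and Loss

When $\theta_j$ is bounded, the direction $u_j$ is out of reach even for Gaussian errors, but the factor itself may be partly recovered. An estimator is a $p\times k$ matrix $A$. Its columns are the weights of $k$ factor-mimicking portfolios, and its loss for factor $j$ is

$$\mathcal L_j(A)=\min_{t\in\mathbb R^k}\mathbb E\big(f^{(j)}-t^TA^TY\big)^2=\min_{v\in\mathrm{span}(A)}\big\{\|e_j-B^Tv\|^2+v^T\Sigma_ev\big\}.\tag{1}$$

The expectation is over a new observation. Thus $1-\mathcal L_j(A)$ is the out-of-sample $R^2$ of factor $j$ on the scores $A^TY$. The loss does not depend on how the scores are rotated.

## 3 Estimators and Computation

After rescaling we take $b=1$. Put $\gamma=\sqrt{p/n}$ and $\Theta=\Lambda/\gamma=\mathrm{diag}(\theta_1,\ldots,\theta_k)$. We first build $o(n)$ portfolios whose span contains good ones, and then reduce them to $k$.

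### 3.1 Amplification

Fix $\eta\in(0,1/10)$ and $\delta\in(0,\eta)$. Let $L$ be the least integer with $(1+\eta)^{-L}\le\eta\delta$, and let $H=\lceil L/\eta\rceil$. Take disjoint blocks of observations: $J_0$ of size $s=\lfloor\delta n\rfloor$, and $J_1,\ldots,J_H$ of size $\lfloor(1-2\eta)n/H\rfloor$. At least $\eta n$ observations are left over. For $S\subset\{1,\ldots,H\}$, write $J_S=\bigcup_{h\in S}J_h$. Define

$$\omega(y)=\min\{1/\eta,\ \sqrt p/\|y\|\},\qquad \xi_i=\omega(Y_i)Y_i/\sqrt p.$$

For a block $J$, let $\Xi_J$ have columns $\xi_i$, $i\in J$. Let $G_J$ be $\Xi_J^T\Xi_J$ with its diagonal replaced by ones, and set

$$O_J=\Xi_J\,\varphi(G_J),\qquad \varphi(t)=\max(1,t)^{-1/2}.$$

We define $p\times s$ matrices $V(S)$ recursively.

1. If $|S|=H-L$, put $V(S)=O_{J_0}$.
2. If $|S|>H-L$, put $V(S)=O_{J_S}D(S)$. For $h\in S$ and $i\in J_h$, row $i$ of $D(S)$ is
$$\frac{\sqrt n}{|J_S|}\,Y_i^TV(S\setminus\{h\}).$$
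3. For $S=\{1,\ldots,H\}$, put $Q=O_{J_S}W_*$, where $W_*$ has $s$ orthonormal columns whose span contains the columns of $D(S)$.

In step 2 each observation is scored by portfolios that were built without it. This is why second moments suffice. The recursion is also linear in its starting point, so it tries all combinations of the columns of $O_{J_0}$ at once.

### 3.2 Reduction to $k$ Portfolios

Write $x=Q^TY$, $\beta=Q^TB$ and $M=\beta\Theta\beta^T$. We use the leftover observations to find $W\in\mathbb V_{s,k}$ whose span nearly contains the columns of $\beta$, and we return $\hat A=QW$. There are two ways to do this.

#### 3.2.1 Validation

Let $K=\min(n/s,\gamma)^{1/20}$, and let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^s$ with at most $9^s$ points. For $a\in\mathcal N$, let $\phi_a(Y)$ be $a^Tx$ truncated to $[-K,K]$ and multiplied by $\mathbf 1\{\|Y\|^2\le Kp\}$. Take two new blocks of size $m=\lfloor\eta n/3\rfloor$.

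1. On the first block, compute $r_a=m^{-1}\sum_i\phi_a(Y_i)Y_i$.
2. Divide the second block into $24s$ groups of equal size, discarding any remainder. Let $\hat q(a)$ be the median of the group means of $\phi_a(Y_i)\,r_a^TY_i/\gamma$.
3. Let $\hat M$ be a symmetric matrix minimizing $\max_{a\in\mathcal N}|a^T\hat Ma-\hat q(a)|$. Let $W$ consist of its $k$ leading eigenvectors.

This method needs no further assumption, but its cost is exponential in $s$.

#### 3.2.2 Repeated Compression

For a current matrix $Q$ with $s$ columns, a level $K$, a block $J$ and a set $\mathcal D$, put

$$\mathcal G=\{y:\|y\|^2\le Kp,\ \|Q^Ty\|^2\le Ks\},\qquad \hat R(J,\mathcal D)=\frac1{|J|}\sum_{i\in J}Y_ix_i^T\mathbf 1\{Y_i\in\mathcal D\}.$$

Start from $\delta_0=s/n$ and let $\delta_{t+1}=\delta_t^{5/4}$. Round $t$ uses $K=\delta_t^{-1/8}$ and three new blocks $J,J',J''$ of size $m=\lceil\delta_t^{1/8}n\rceil$.

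1. Compute $\hat R_0=\hat R(J,\mathcal G)$ and $\hat R_1=\hat R(J',\mathcal G)$.
2. Let $\mathcal G'=\mathcal G\cap\{y:\|\hat R_0^Ty\|^2\le K^2sp/m\}$, and compute $\hat R_2=\hat R(J'',\mathcal G')$.
3. Let $W_t$ consist of the $k+\lfloor\delta_{t+1}n\rfloor$ leading left singular vectors of $\hat R_1^T\hat R_2$. Replace $Q$ by $QW_t$.

Stop when $k$ columns remain, and put $W=W_0W_1\cdots$. If $\delta_0\to0$, there are $O(\log\log n)$ rounds, and together they use $o(n)$ observations.

### 3.3 Eigenvalues

Take $Q=\hat A$, $K=\log n$, and three new blocks of size $m=\lfloor n^{9/10}\rfloor$. Compute $\hat R_1$ and $\hat R_2$ as $\hat R(\cdot,\mathcal G)$ on the first two. On the third, compute $\hat\Sigma=m^{-1}\sum_iY_iY_i^T\mathbf 1\{\|Y_i\|^2\le Kp\}$. Set

$$\hat M_1=\hat R_1^T\hat R_2/\gamma,\qquad \hat M_2=\hat R_1^T\hat\Sigma\hat R_2/\gamma^2.$$

Let $\hat\theta_1\ge\cdots\ge\hat\theta_k$ be the real parts of the eigenvalues of $\hat M_2\hat M_1^{-1}$, and put $\hat\lambda_j=\gamma\hat\theta_j$.

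## 4 Theoretical Results

We use the following conditions, in which $c_0$ and $C_0$ are positive constants.

- **A1.** $k$, $b$ and $F$ are fixed, and $p/n\to\infty$.
- **A2.** $c_0\le\theta_j\le C_0$ for all $j$.
- **A3.** $c_0\le d_j\le C_0$ for all $j$, and $d_{j+1}-d_j\ge c_0$ for $j<k$.
- **A4.** $\mathbb E\|f\|^4<\infty$ and $p/\{n(\log\log n)^4\}\to\infty$.

Conditions A2 and A3 describe two different ranges of factor strength. Condition A4 is needed only for fast computation.

All limits are uniform over the stated class and over all $\Lambda$ satisfying the stated conditions. The tuning constants $\delta$ and $\eta$ tend to zero slowly enough. The required speed depends on $k$, $F$, $c_0$, $C_0$ and the sequence $p=p_n$, but not on $U$, $\Lambda$ or the error law. The upper bounds below hold with validation. Under A4 they also hold with repeated compression, and the estimators then require polynomially many arithmetic operations and singular value decompositions.

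Put $\tau_j=\kappa\theta_k$ for the class $\mathcal P(\Lambda)$, and $\tau_j=\theta_j$ for the class $\mathcal P_{\rm ind}(\Lambda)$.

**Lemma 4.1.** *Assume A1 and A2. Fix $\eta$, and let $\delta\to0$ slowly enough. Then $\|\hat A\|\le1$ and $\mathbb P(\|\hat A^TB\|>C)\to0$ for a constant $C$. If $\varrho_j=(1-5\eta)\tau_j^2\ge1+\eta$, there is a random vector $\alpha_j$ such that*

$$B^T\hat A\alpha_j-e_j\xrightarrow{P}0,\qquad \mathbb E\|\alpha_j\|^2\le\frac1{\varrho_j-1}+\eta+o(1).$$

The portfolio $\hat A\alpha_j$ has unit exposure to factor $j$, no exposure to the others in the limit, and idiosyncratic variance at most $\|\alpha_j\|^2$. The vector $\alpha_j$ is used only in the analysis.

**Theorem 4.2 (uncorrelated errors).** *Assume A1 and A2.*

*(i) Over $\mathcal P(\Lambda)$, for every $j$,*

$$\mathbb E\mathcal L_j(\hat A)\le\min\{1,(\kappa\theta_k)^{-2}\}+o(1).$$

*(ii) Suppose that $F$ is invariant under a change of sign of $f^{(k)}$, and that $\theta_k\|f^{(k)}\|_{L^{4/3}}^2\le1-\zeta$ for a fixed $\zeta>0$. Then*

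$$\inf_A\sup_{\mathcal P(\Lambda)}\mathbb E\mathcal L_k(A)\to1,$$

*where the infimum is over all estimators. Moreover, no test distinguishes $\mathcal P(\Lambda)$ from the class with $\lambda_k$ replaced by $0$ with both worst-case error probabilities tending to zero.*

If $F$ is spherically symmetric, the two parts meet and the threshold is exactly $\theta_k=1/\kappa$. For Gaussian factors,

$$1/\kappa=\tfrac12\,\pi^{3/4}\,\Gamma(7/6)^{-3/2}=1.320\ldots$$

The errors used in (ii) are conditionally Gaussian, with mean zero given $f$ and variance proportional to $|f^{(k)}|^{4/3}$. So the least favorable case is one in which idiosyncratic volatility rises with the size of the common shock.

**Theorem 4.3 (independent errors).** *Assume A1 and A2. Over $\mathcal P_{\rm ind}(\Lambda)$, the same estimator satisfies $\mathbb E\mathcal L_j(\hat A)\le\min(1,\theta_j^{-2})+o(1)$ for every $j$. If $F=N(0,I_k)$, then*

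$$\inf_A\sup_{\mathcal P_{\rm ind}(\Lambda)}\mathbb E\mathcal L_j(A)=\min(1,\theta_j^{-2})+o(1),$$

*and the lower bound already holds for $\epsilon\sim N(0,bI_p)$.*

Heavy tails and dependence among the coordinates of $\epsilon$ therefore cost nothing in the minimax sense. The whole gap between the two thresholds comes from dependence between $\epsilon$ and $f$.

**Theorem 4.4 (eigenvalues).** *Assume A1 and A2, and let $\zeta>0$ be fixed. Then $\hat\lambda_j/\lambda_j\xrightarrow{P}1$ for all $j$. This holds over $\mathcal P(\Lambda)$ if $\kappa\theta_k\ge1+\zeta$, and over $\mathcal P_{\rm ind}(\Lambda)$ if $\theta_k\ge1+\zeta$.*

Under A2 the leading sample eigenvalues can be of order $p/n$, which is far larger than $\lambda_j$. The last theorem concerns the stronger factors of A3, for which the eigenvectors become partly estimable.

**Theorem 4.5 (eigenvectors).** *Assume A1 and A3. Suppose that $F$ is invariant under a change of sign of each coordinate, and that $\mathbb P(f^{(j)}=0)=0$ for all $j$. With infima over all unit-vector estimators $\hat u$,*

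$$\inf_{\hat u}\sup_{\mathcal P(\Lambda)}\mathbb E\big[1-(u_j^T\hat u)^2\big]=\frac{d_j}{(\mathbb E|f^{(j)}|)^2+d_j}+o(1),$$

$$\inf_{\hat u}\sup_{\mathcal P_{\rm ind}(\Lambda)}\mathbb E\big[1-(u_j^T\hat u)^2\big]=\frac{d_j}{1+d_j}+o(1).$$

The second value is the familiar error of sample eigenvectors for light-tailed data (Wang and Fan, 2017). For Gaussian factors the first value is $d_j/(2/\pi+d_j)$. It is attained by averaging the observations with the signs of the estimated factor scores as weights.

## 5 Conclusion

For i.i.d. data with $p/n\to\infty$, the second-moment condition that defines the approximate factor model is enough for a sharp estimation theory. With errors independent of the factors, the Gaussian limits are attainable. With merely uncorrelated errors and symmetric factors, the threshold is governed by the $L^{4/3}$ norm of the factors and the eigenvector risk by their $L^1$ norm.

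We have not determined the exact score risk over $\mathcal P(\Lambda)$ above the threshold, and we have not treated serial dependence. Our bounds are minimax over $\Sigma_e\preccurlyeq bI_p$, so they need not be optimal for a particular $\Sigma_e$. The tuning sequences are specified only asymptotically, and their choice in finite samples remains to be studied.

## Appendix

We take $b=1$. Constants $C$ may depend on $k$, $F$, $c_0$, $C_0$ and $\eta$, but not on $\delta$. Under A2,

$$\|\Sigma\|\le C\gamma,\qquad \mathrm{tr}\,\Sigma\le(1+o(1))p,\qquad \mathrm{tr}\,\Sigma^2\le Cp,\qquad v^T\Sigma v\le\|B^Tv\|^2+\|v\|^2.$$

For any random vector $z$, Cauchy–Schwarz gives $\|\mathbb E[\epsilon z^T]\|\le\|\mathbb E[zz^T]\|^{1/2}$.

To prove a uniform limit we take an arbitrary sequence of models. We then pass to a subsequence along which the bounded $k\times k$ matrices involved converge. A uniform limit that holds for each fixed value of a tuning constant also holds when that constant varies slowly enough, by the diagonal argument.

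### A Amplification

Write $\omega=\omega(Y)$, $\Omega=\mathbb E[\omega ff^T]$ and $\Gamma=\mathbb E[\omega\epsilon f^T]$. Note that $\|\Gamma\|\le1/\eta$.

**Lemma A.1.** *Every limit point of $\Omega$ is at least $(1-\eta)\kappa I_k$. Under independence, every limit point has the form $\bar\omega I_k$ with $\bar\omega\ge1-\eta$.*

*Proof.* We have $\omega=\Delta^{-1/2}$ with $\Delta=\max(\eta^2,\|Y\|^2/p)$, and $\mathbb E\Delta\le1+\eta^2+o(1)$. For $g=a^Tf$, Hölder's inequality gives

$$\mathbb E|g|^{4/3}=\mathbb E\big[(g^2\Delta^{-1/2})^{2/3}\Delta^{1/3}\big]\le(\mathbb E[\omega g^2])^{2/3}(\mathbb E\Delta)^{1/3}.$$

Hence $a^T\Omega a\ge\|g\|_{L^{4/3}}^2(\mathbb E\Delta)^{-1/2}$, which proves the first claim.

Next, $|\omega(Y)-\omega(\epsilon)|\le\min\{\eta^{-1},\eta^{-2}\|Bf\|/\sqrt p\}$. Under independence, dominated convergence gives $\Omega=\mathbb E[\omega(\epsilon)]I_k+o(1)$. Jensen's inequality gives $\mathbb E\omega(\epsilon)\ge(1+\eta^2)^{-1/2}\ge1-\eta$. ∎

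**Lemma A.2.** *For a fixed block $J$, let $Z_J$ have rows $\omega(Y_i)f_i^T$, $i\in J$. Then $\|O_J\|\le1$, and*

$$\|O_J^TB-n^{-1/2}Z_J\Theta\|_F\xrightarrow{P}0,\qquad \|O_J^T\Gamma\|_F\xrightarrow{P}0.$$

*Proof.* Drop the subscript and let $N=|J|$. Since $\|\xi_i\|\le1$, we have $\Xi^T\Xi\preccurlyeq G$. Therefore $O^TO\preccurlyeq\varphi(G)G\varphi(G)\preccurlyeq I$.

Let $\varsigma=\|\mathbb E[\xi_1\xi_1^T]\|$. Then $N\varsigma\le n\eta^{-2}\|\Sigma\|/p\le C/\gamma\to0$. Consequently

$$\mathbb E\|O^T\Gamma\|_F^2\le\mathbb E\|\Xi^T\Gamma\|_F^2\le N\varsigma\|\Gamma\|_F^2\to0.$$

Let $y$ be a column of $\Xi^TB$. Its entry $y_i$ is a function of $Y_i$, and $N\mathbb Ey_1^2\le N\varsigma\lambda_1\le C$. Cauchy–Schwarz gives $\|\mathbb E[\xi_1y_1]\|^2\le\varsigma\,\mathbb Ey_1^2$. By independence,

$$\mathbb E\|(G-I)y\|^2=N\,\mathbb E\Big(\xi_1^T\sum_{i\ne1}\xi_iy_i\Big)^2\le N\varsigma\,(N+N^2\varsigma)\,\mathbb Ey_1^2\to0.$$

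Since $|\varphi(t)-1|\le|t-1|$, it follows that $\|O^TB-\Xi^TB\|_F\xrightarrow{P}0$. Finally, $\Xi^TB-n^{-1/2}Z\Theta$ has rows $\omega(Y_i)\epsilon_i^TB/\sqrt p$. Its expected squared Frobenius norm is at most $n\eta^{-2}\mathrm{tr}\,\Lambda/p\to0$. ∎

**Lemma A.3.** *The conclusions of Lemma 4.1 hold with $Q$ in place of $\hat A$.*

*Proof.* It suffices to treat a fixed $\delta$. Lemma A.2 gives $\|Q\|\le1$. With the law of large numbers for $\|f_i\|^2$, it also gives the bound on $\|Q^TB\|$, with a constant free of $\delta$.

Let $T$ be the limit of $\Theta\Omega$, and put $\mu_\ell=T^{\ell-L}e_j$ for $-1\le\ell\le L$. For both classes, Lemma A.1 gives

$$\|\mu_{L-i}\|\le\{(1-\eta)\tau_j\}^{-i},\tag{2}$$

where $\tau_j$ is taken at its limit. Choose the starting coefficients

$$a_0=\frac{\sqrt n}{s}\,\big(f_i^T\mu_{-1}\big)_{i\in J_0}.$$

For $|S|=H-L+\ell$, put $v(S)=V(S)a_0$. Put $a(S)=a_0$ if $\ell=0$, and $a(S)=D(S)a_0$ otherwise. Then $v(S)=O_Ja(S)$, with $J=J_0$ or $J=J_S$ respectively, so $\|v(S)\|\le\|a(S)\|$. For large $n$ we have $|J_S|\ge(1-3\eta)n$. Define

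$$w_0=\|\mu_{-1}\|^2/\delta,\qquad w_\ell=\frac{\|\mu_{\ell-1}\|^2+w_{\ell-1}}{1-3\eta}.$$

We show by induction on $\ell$ that there are events $E(S)$ with the following properties. Each has probability tending to one and is determined by the pairs $(f_i,\epsilon_i)$ with $i\in J_0\cup J_S$. Moreover,

$$\|B^Tv(S)-\mu_\ell\|\le o(1)\ \text{ on }E(S),\qquad \mathbb E\big[\|a(S)\|^2\mathbf 1_{E(S)}\big]\le w_\ell+o(1),\tag{3}$$

where the $o(1)$ terms are deterministic. Whenever $\|a(S)\|=O_P(1)$, Lemma A.2 gives

$$B^Tv(S)=n^{-1/2}\Theta Z_J^Ta(S)+o_P(1),\qquad \Gamma^Tv(S)=o_P(1).\tag{4}$$

For $\ell=0$, we have $\mathbb E\|a_0\|^2\to w_0$. By (4) and the law of large numbers, $B^Tv(S)\to T\mu_{-1}=\mu_0$ in probability. This gives (3).

For $\ell\ge1$, write $v_h=v(S\setminus\{h\})$, $E_h=E(S\setminus\{h\})$ and $N=|J_S|$. Both $v_h$ and $E_h$ are independent of block $J_h$. Hence

$$\mathbb E\big[\|a(S)\|^2\mathbf 1_{\cap_hE_h}\big]\le\frac n{N^2}\sum_{h\in S}|J_h|\,\mathbb E\big[v_h^T\Sigma v_h\mathbf 1_{E_h}\big]\le w_\ell+o(1).$$

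In particular (4) applies, and

$$B^Tv(S)=\frac{\Theta}{N}\sum_{h\in S}\sum_{i\in J_h}\omega(Y_i)f_i\,Y_i^Tv_h+o_P(1).$$

Condition on $v_h$ and split each summand according to whether $\|f_i\|\le t$. The average of the first part over $J_h$ has variance at most $\eta^{-2}t^2v_h^T\Sigma v_h/|J_h|$. The second part has expected norm at most

$$\eta^{-1}\big\|f\mathbf 1\{\|f\|>t\}\big\|_{L^2}(v_h^T\Sigma v_h)^{1/2}.$$

Now $v_h^T\Sigma v_h=O_P(1)$, and $t$ is arbitrary. So the average over $J_h$ equals

$$\mathbb E[\omega fY^T]v_h+o_P(1)=\Omega B^Tv_h+\Gamma^Tv_h+o_P(1)=\Omega\mu_{\ell-1}+o_P(1).$$

Thus $B^Tv(S)\to\mu_\ell$ in probability. Let $E(S)$ be the intersection of $\bigcap_hE_h$ with the event that $\|B^Tv(S)-\mu_\ell\|$ is below a slowly vanishing sequence. This completes the induction.

Since $(1-3\eta)(1-\eta)^2\tau_j^2\ge\varrho_j\ge1+\eta$, inequality (2) yields

$$w_L\le\sum_{i=1}^L\varrho_j^{-i}+\delta^{-1}\varrho_j^{-L}\le\frac1{\varrho_j-1}+\eta.$$

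For $S=\{1,\ldots,H\}$, the vector $a(S)$ lies in the span of $W_*$. Take $\alpha_j=W_*^Ta(S)\mathbf 1_{E(S)}$. On $E(S)$ we have $Q\alpha_j=v(S)$ and $\|\alpha_j\|=\|a(S)\|$. As $\mu_L=e_j$, the lemma follows from (3). ∎

### B Reduction to $k$ Portfolios

In this section we condition on $Q$. It is then a deterministic matrix with $\|Q\|\le1$ and $\|\beta\|\le C$, so that $\mathbb E[xx^T]\preccurlyeq CI$. At the start of the reduction, $s\to\infty$ and $s=o(n)$.

**Lemma B.1.** *Validation gives $\|(I-WW^T)\beta\|\xrightarrow{P}0$.*

*Proof.* Let $t_a=\mathbb E[\phi_af]$ and $\nu_a=\mathbb E[\phi_a\epsilon]$, so that $\mathbb E[\phi_aY]=Bt_a+\nu_a$ and $\|\nu_a\|\le K$. The event $\phi_a\ne a^Tx$ has probability at most $C/K$, and $\mathbb E[(a^Tx)f]=\beta^Ta$. By Cauchy–Schwarz and the integrability of $\|f\|^2$,

$$\max_{a\in\mathcal N}\|t_a-\beta^Ta\|\to0.\tag{5}$$

**Step 1: the factor part of $r_a$.** We have

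$$B^Tr_a/\gamma=\frac\Theta m\sum_i\phi_a(Y_i)f_i+\frac1{m\gamma}\sum_i\phi_a(Y_i)B^T\epsilon_i.$$

Uniformly in $a$, the second term is $O_P(K\gamma^{-1/2})$. In the first, split the terms according to whether $\|f_i\|\le K^2$. By Hoeffding's inequality and a union bound, the bounded part deviates from its mean by $O_P(K^3\sqrt{s/m})$. The remaining part is $O_P(1/K)$, because $\mathbb E[\|f\|\mathbf 1\{\|f\|>K^2\}]\le k/K^2$. Hence

$$\max_{a\in\mathcal N}\|B^Tr_a/\gamma-\Theta t_a\|\xrightarrow{P}0.\tag{6}$$

**Step 2: the rest of $r_a$.** Let $Z$ have columns $z_i=Y_i\mathbf 1\{\|Y_i\|^2\le Kp\}$ from the first block, and let $\chi$ be a vector of independent random signs. For a subset $\mathcal V$ of the unit ball, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$\mathbb E\sup_{\nu\in\mathcal V}\frac1m\sum_i|\nu^Tz_i|\le\|\Sigma\|^{1/2}+\frac4m\,\mathbb E\sup_{\nu\in\mathcal V}|\nu^TZ\chi|.\tag{7}$$

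For the whole ball, the right side is at most $C\sqrt\gamma+C\sqrt{p/m}\le C\gamma$. So $\max_a\|r_a\|=O_P(K\gamma)$.

Now let $\mathcal V=\{\nu_a/K:a\in\mathcal N\}$. Write $Z=Z_1+Z_2$, where $Z_1$ keeps the singular values that are at most $t$. The maximal inequality for sub-Gaussian variables applies to $Z_1$, and $\|Z_2\|_F\le\|Z^TZ\|_F/t$. Therefore

$$\mathbb E_\chi\sup_{\nu\in\mathcal V}|\nu^TZ\chi|\le Ct\sqrt s+\|Z^TZ\|_F/t.$$

Also $\mathbb E\|Z^TZ\|_F^2\le mKp\,\mathrm{tr}\,\Sigma+m^2\mathrm{tr}\,\Sigma^2\le CKmp^2$. Take $t=(Kmp^2/s)^{1/4}$ in (7). This gives

$$\max_{a\in\mathcal N}|\nu_a^Tr_a|=O_P\big(K^2\sqrt\gamma+K^2\gamma(Ks/m)^{1/4}\big)=o_P(\gamma).\tag{8}$$

**Step 3: the second block.** Given the first block, the variable $\phi_a(Y)r_a^TY/\gamma$ has mean $r_a^T(Bt_a+\nu_a)/\gamma$. By (5), (6) and (8), this mean is $a^TMa+o_P(1)$ uniformly in $a$. The variance is at most $K^2r_a^T\Sigma r_a/\gamma^2=O_P(K^4)$, also uniformly.

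We use the usual median-of-means argument (see Lugosi and Mendelson, 2019). Each group mean lies within two of its standard deviations of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-3s}$. Since $9^se^{-3s}\to0$ and $K^2\sqrt{s/m}\to0$,

$$\max_{a\in\mathcal N}|\hat q(a)-a^TMa|\xrightarrow{P}0.$$

The norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on $\mathcal N$. Hence $\|\hat M-M\|\xrightarrow{P}0$. Let $\Pi=I-WW^T$. Since $M$ is positive semidefinite of rank at most $k$, Weyl's inequality gives $\|\Pi\hat M\Pi\|\le\|\hat M-M\|$. Thus

$$\theta_k\|\Pi\beta\|^2\le\|\Pi M\Pi\|\le2\|\hat M-M\|.\qquad∎$$

**Lemma B.2.** *Let $K\ge1$ and $s,m\le n$. Let $\mathcal D\subset\mathcal G$ be a fixed set, $\hat R=\hat R(J,\mathcal D)$ with $|J|=m$, and $R=\mathbb E\hat R$.*

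*(a) $R=B\beta_{\mathcal D}^T+\Gamma_{\mathcal D}$, where $\|\Gamma_{\mathcal D}\|\le C$ and $\|\beta_{\mathcal D}-\beta\|\le C\|f\mathbf 1\{Y\notin\mathcal D\}\|_{L^2}$.*

*(b) $\mathbb E\|(\hat R-R)^Tz\|^2\le(Ks/m)\,z^T\Sigma z$ for every fixed $z$.*

*(c) For every fixed unit vector $y$,*

$$\mathbb E\big[Y^T\Sigma Y\,(x^Ty)^2\mathbf 1_{\mathcal G}\big]\le CKp,\qquad \mathbb E\|\Sigma^{1/2}\hat Ry\|^2\le CKp/m.$$

*Proof.* For (a), take $\beta_{\mathcal D}=\mathbb E[xf^T\mathbf 1_{\mathcal D}]$ and $\Gamma_{\mathcal D}=\mathbb E[\epsilon x^T\mathbf 1_{\mathcal D}]$, and apply Cauchy–Schwarz. Part (b) is the variance bound for an average, using $\|x\|^2\le Ks$ on $\mathcal G$.

For (c), use $Y^T\Sigma Y\le\|Y\|^2+\|B^TY\|^2$ and $\mathbb E\|B^TY\|^2\le C\gamma^2$. The first expectation is then at most $CKp+CKs\gamma^2\le CKp$. The second is at most $\|\Sigma^{1/2}R\|^2+CKp/m$. By (a), $\|\Sigma^{1/2}R\|^2\le C\gamma^2\le Cp/m$. ∎

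**Lemma B.3.** *Under A4, repeated compression gives $\|(I-WW^T)\beta\|\xrightarrow{P}0$.*

*Proof.* Consider round $t$, conditionally on the earlier rounds. Let $s$ and $\beta$ refer to the current $Q$. Then $s\le(k+1)\delta_tn$, and $\|\beta\|$ has not increased. Put $R_1=\mathbb E\hat R_1$ and $R_2=\mathbb E[\hat R_2\mid\hat R_0]$.

By Lemma B.2(a), $\mathrm{tr}(R_1^T\Sigma R_1)\le C(\gamma^2+s)$. With (b), a new observation $Y$ satisfies

$$\mathbb E\|\hat R_0^TY\|^2\le C(\gamma^2+s)+(Ks/m)\,\mathrm{tr}\,\Sigma^2\le CKsp/m.$$

Markov's inequality gives $\mathbb P(Y\notin\mathcal G')\le C/K$. By (a) and the fourth moment of $f$, the bias $\Delta=R_1^TR_2/\gamma-M$ satisfies

$$\mathbb E\|\Delta\|\le C(K^{-1/4}+\gamma^{-1/2}).$$

Let $N=(\hat R_1^T\hat R_2-R_1^TR_2)/\gamma$, and fix a unit vector $y$. Then

$$\gamma Ny=(\hat R_1-R_1)^T\hat R_2y+R_1^T(\hat R_2-R_2)y.$$

By (b) and (c), the first term has second moment at most $CK^2sp/m^2$. The second term has second moment at most $m^{-1}\mathbb E[\|R_1^TY\|^2(x^Ty)^2\mathbf 1_{\mathcal G'}]$. On $\mathcal G'$,

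$$\|R_1^TY\|^2\le2K^2sp/m+2\|(\hat R_0-R_1)^TY\|^2.$$

Apply (b) to $\hat R_0$ given $Y$, and then apply (c). The same bound $CK^2sp/m^2$ results. Therefore

$$\mathbb E\|Ny\|^2\le CK^2sn/m^2\le C\delta_t^{1/2}.\tag{9}$$

Put $\hat M=\hat R_1^T\hat R_2/\gamma=M+N+\Delta$, $s'=k+\lfloor\delta_{t+1}n\rfloor$ and $\Pi_t=I-W_tW_t^T$. Since $M$ has rank at most $k$,

$$\|\Pi_t\hat M\|=\mathrm{sv}_{s'+1}(\hat M)\le\|\Delta\|+\frac{\|N\|_F}{\sqrt{s'+1-k}}.$$

Here $s'+1-k\ge\delta_t^{5/4}n$, so by (9) the last term has expectation at most $C\delta_t^{1/8}$. Let $P$ project onto the column space of $\beta$. Then $M=MP$, and $\mathbb E\|NP\|\le C\delta_t^{1/4}$ by (9). It follows that

$$\theta_k\,\mathbb E\|\Pi_t\beta\|^2\le\mathbb E\|\Pi_tM\|\le\mathbb E\big(\|\Pi_t\hat M\|+\|NP\|+\|\Delta\|\big)\le C(\delta_t^{1/32}+\gamma^{-1/2}).$$

Round $t$ lowers $\|\beta\|_F^2$ by exactly $\|\Pi_t\beta\|_F^2$. Summing over the rounds, the initial $\beta$ satisfies

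$$\mathbb E\|(I-WW^T)\beta\|_F^2\le C\delta_0^{1/32}+C\gamma^{-1/2}\log\log n\to0.\qquad∎$$

### C Upper Bounds

#### C.1 Proof of Lemma 4.1

Take the vector $\alpha_j$ of Lemma A.3 and replace it by $W^T\alpha_j$. This does not increase its norm. By Lemma B.1 or Lemma B.3,

$$B^T\hat AW^T\alpha_j=\beta^T\alpha_j-\beta^T(I-WW^T)\alpha_j=e_j+o_P(1).$$

The norm bounds pass from $Q$ to $\hat A=QW$. ∎

#### C.2 Proof of Theorem 4.2(i) and the upper bound in Theorem 4.3

Suppose $\varrho_j\ge1+\eta$. In (1), take $v=\hat A\alpha_j/(1+\|\alpha_j\|^2)$. This gives

$$\mathcal L_j(\hat A)\le\frac{\|\alpha_j\|^2}{1+\|\alpha_j\|^2}+o_P(1).$$

Since $\mathcal L_j\le1$ and $t\mapsto t/(1+t)$ is concave, Lemma 4.1 yields $\mathbb E\mathcal L_j(\hat A)\le\varrho_j^{-1}+\eta+o(1)$. If $\varrho_j<1+\eta$, this bound is trivially true. Now let $\eta\to0$ slowly. ∎

#### C.3 Proof of Theorem 4.4

Fix $\eta$ so small that every $\varrho_j\ge1+\eta$, and put $\beta=\hat A^TB$. By Lemma 4.1, $\beta^T(\alpha_1,\ldots,\alpha_k)=I_k+o_P(1)$. Hence

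$$\|\beta^{-1}\|^2\le(1+o_P(1))\sum_j\|\alpha_j\|^2=O_P(1).\tag{10}$$

Condition on $\hat A$ with $\|\beta\|\le C$. We apply Lemma B.2 with $s=k$. Write $R=\mathbb E\hat R_1$ and $N_l=\hat R_l-R$.

By (a), $R^TR/\gamma=\beta\Theta\beta^T+o(1)$. By (b) and (c), $N_1^T\hat R_2$ and $R^TN_2$ have second moments at most $CK^2p/m^2=o(\gamma^2)$. So

$$\hat M_1=\beta\Theta\beta^T+o_P(1).$$

By (a) again, $\|R^TY/\gamma-\beta\Theta f\|_{L^2}\to0$. The law of large numbers then gives $R^T\hat\Sigma R/\gamma^2=\beta\Theta^2\beta^T+o_P(1)$. It remains to bound $N_1^T\hat\Sigma\hat R_2$ and $N_2^T\hat\Sigma R$. By (b), the second moment of the former given $(\hat\Sigma,\hat R_2)$ is at most

$$\frac{CK}m\,\|\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2}\|\ \mathrm{tr}(\hat R_2^T\hat\Sigma\hat R_2).$$

The trace is $O_P(Kp/m)$ by (c). The norm is at most $\mathrm{tr}(B^T\hat\Sigma B)+\|\hat\Sigma\|_F$. This is $O_P(p\sqrt{K/m})$, because $\mathbb E\,\mathrm{tr}(B^T\hat\Sigma B)\le C\gamma^2$ and $\mathbb E\|\hat\Sigma\|_F^2\le CKp^2/m$. The product is $O_P(K^{5/2}p^2m^{-5/2})=o_P(\gamma^4)$. The same bound applies to $N_2^T\hat\Sigma R$. Thus $\hat M_2=\beta\Theta^2\beta^T+o_P(1)$, and by (10),

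$$\hat M_2\hat M_1^{-1}=\beta\Theta\beta^{-1}+o_P(1).\tag{11}$$

The result follows from the continuity of eigenvalues. ∎

#### C.4 Proof of the upper bounds in Theorem 4.5

**Step 1: consistent scores from a pilot sample.** Set aside $n_0=\lceil n/\min(\gamma,\sqrt n)\rceil=o(n)$ observations. For a large constant $c$, append zero coordinates so that their dimension becomes $p_0=\lceil n_0\gamma^4/c^2\rceil$. For large $n$ we have $p_0\ge p$. The pilot sample satisfies A1 and A2, with separated strengths $\theta_j=c/d_j+o(1)$. It also satisfies A4 if the full sample does.

Apply Section 3 to the pilot sample. Let $\hat\beta_j$ be the eigenvector of $\hat M_2\hat M_1^{-1}$ for $\hat\theta_j$, scaled so that $\hat\beta_j^T\hat M_1^{-1}\hat\beta_j=1/\hat\theta_j$. By (11) and the separation, $\hat\beta=(\hat\beta_1,\ldots,\hat\beta_k)$ equals $\beta+o_P(1)$ up to the signs of its columns. These signs do not affect the loss, so we take them to be positive.

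For a new observation, padded in the same way, put $\hat f=\hat\beta^{-1}\hat A^TY$. Then

$$\mathbb E\big[\|\hat f-f\|^2\mid\text{pilot}\big]\le k\|\beta^{-1}\|^2+o_P(1).$$

By (10) and Lemma 4.1, the right side is small with high probability when $c$ is large and $\eta$ is small. Letting $c\to\infty$ and $\eta\to0$ slowly, it tends to zero in probability. We may therefore condition on the pilot sample and assume that $\|\hat f-f\|_{L^2}\to0$.

**Step 2: a weighted average.** For a function $\phi$, let $r$ be the average of $\phi(Y_i)Y_i$ over the remaining observations, and let $\hat u=r/\|r\|$. Cauchy–Schwarz gives

$$\mathbb E(u_j^T\hat u)^2\ge\frac{(u_j^T\mathbb Er)^2}{\mathbb E\|r\|^2}\ge\frac{(u_j^T\mathbb Er)^2}{\|\mathbb Er\|^2+\mathbb E[\phi^2\|Y\|^2]/(n-n_0)}.\tag{12}$$

Moreover, $\|\mathbb Er-B\,\mathbb E[\phi f]\|\le\|\phi\|_{L^2}$, $\lambda_j\to\infty$, and $p/n=\lambda_jd_j$.

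For $\mathcal P(\Lambda)$, take $\phi=\mathrm{sign}(\hat f^{(j)})$. Since $f^{(j)}$ has no atom at zero and $F$ is sign-symmetric, $\mathbb E[\phi f]\to\mathbb E|f^{(j)}|\,e_j$. Also $\mathbb E[\phi^2\|Y\|^2]\le(1+o(1))p$. Then (12) gives the first bound.

For $\mathcal P_{\rm ind}(\Lambda)$, take $\phi=\hat f^{(j)}\mathbf 1\{\|Y\|^2\le Kp\}$ with $K$ fixed. Then $\mathbb E[\phi f]$ approaches $e_j$ as $n\to\infty$ and then $K\to\infty$. In addition,

$$\|\phi Y\|_{L^2}\le\|f^{(j)}\epsilon\|_{L^2}+\big\|f^{(j)}\min(\|Bf\|,\sqrt{Kp})\big\|_{L^2}+\sqrt{Kp}\,\|\hat f-f\|_{L^2}.$$

The first term is at most $\sqrt p$ by independence. The second is $o(\sqrt p)$ by dominated convergence, and the third is also $o(\sqrt p)$. Apply (12) and let $K\to\infty$ slowly. ∎

### D Lower Bounds

All three lower bounds use one construction. Fix $j$, and put $\lambda=\lambda_j$, $\theta=\theta_j$ and $p'=p-k+1$. Let the vectors $u_l$, $l\ne j$, be the last $k-1$ coordinate vectors. Draw $u=u_j$ uniformly from the unit sphere in the first $p'$ coordinates. Let

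$$\epsilon=\sigma g,\qquad g\sim N(0,I_p)\text{ independent of }f,$$

where $\sigma\ge0$ is a function of $|f^{(j)}|$ with $\mathbb E\sigma^2=1$. Then $\Sigma_e=I_p$ and the model belongs to $\mathcal P(\Lambda)$. It belongs to $\mathcal P_{\rm ind}(\Lambda)$ if $\sigma=1$.

For an estimator $A$, let $P$ be the projector onto the span of its columns restricted to the first $p'$ coordinates. It has rank at most $k$. Keeping only those coordinates of $v$ and the $j$th term of $\|e_j-B^Tv\|^2$ in (1), we obtain

$$\mathcal L_j(A)\ge\frac1{1+\lambda u^TPu}.\tag{13}$$

#### D.1 Proof of Theorem 4.2(ii)

Take $j=k$, $m_*=\mathbb E|f^{(k)}|^{4/3}$ and $\sigma^2=|f^{(k)}|^{4/3}/m_*$. Reveal all $|f_i^{(k)}|$ and all other factors. The last $k-1$ coordinates then carry no information about $u$, and neither do the observations with $f_i^{(k)}=0$. After division by $\sigma_i$, the remaining data are

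$$X_i=a_i\chi_iu+g_i,\qquad a_i^2=\lambda m_*|f_i^{(k)}|^{2/3},$$

with independent random signs $\chi_i$. By the law of large numbers,

$$\frac1{p'}\sum_ia_i^4=\theta^2m_*^3+o_P(1),\qquad \theta^2m_*^3=\big(\theta\|f^{(k)}\|_{L^{4/3}}^2\big)^2\le(1-\zeta)^2.$$

So, outside an event of vanishing probability, $\sum_ia_i^4\le cp'$ for a constant $c<1$. We condition on revealed values with this property.

Let $\mathbb E_0$ refer to the law with $X_i=g_i$, which is the model with $\lambda_k=0$. Let $\ell_u$ be the likelihood ratio given $u$. For an independent copy $u'$ and $\rho=u^Tu'$,

$$\mathbb E_0[\ell_u\ell_{u'}]=\prod_i\cosh(a_i^2\rho)\le\exp(cp'\rho^2/2).$$

The even moments of $\sqrt{p'}\rho$ are at most those of a standard normal variable. Hence

$$\mathbb E_0(\mathbb E_u\ell_u)^2\le(1-c)^{-1/2},\qquad \mathbb E_0\big\|\mathbb E_u[\ell_uuu^T]\big\|_F^2\le(1-c)^{-3/2}/p'.$$

By the first bound and Cauchy–Schwarz, a test whose size tends to zero has average power tending to zero. By the second,

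$$\lambda\,\mathbb E[u^TPu]\le\lambda\sqrt k\ \mathbb E_0\big\|\mathbb E_u[\ell_uuu^T]\big\|_F\le C\lambda/\sqrt p\to0.$$

Now apply (13). ∎

#### D.2 Proof of the lower bound in Theorem 4.3

Take $\sigma=1$ and $F=N(0,I_k)$. The first $p'$ coordinates form a $p'\times n$ matrix $X$ with $N(0,I+\lambda uu^T)$ columns. The other coordinates are independent of $(X,u)$.

The posterior density of $u$ is proportional to $\exp(c\,u^TXX^Tu)$ for some $c>0$. Work in the eigenbasis of $XX^T$. Changing the signs of coordinates shows that $\mathbb E[uu^T\mid X]$ is diagonal. Exchanging two coordinates shows that its entries are ordered as the eigenvalues are. So $\mathbb E[u^TPu]$ is maximized by the projector $\hat P$ onto the $k$ leading eigenvectors. By (13) and Jensen's inequality, it suffices to prove

$$\lambda\,\mathbb E[u^T\hat Pu]\le(\theta^2-1)_++o(1).\tag{14}$$

Write $X^TX=zz^T+E^TE$. Here $z=X^Tu\sim N(0,(1+\lambda)I_n)$, and $E$ is an independent standard Gaussian matrix with $p''=p'-1$ rows. Put $w=z/\|z\|$, $t_n=\|z\|^2/\sqrt{np}$ and $N=(E^TE-p''I)/\sqrt{np}$. Then $t_n-\theta\to0$ in probability. We use three known facts.

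- The singular values of $E$ lie within $\sqrt n+t$ of $\sqrt{p''}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $\|N\|\le2+o_P(1)$.
- The spectral distribution of $N$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).
- For such a matrix, an independent uniform unit vector $w$ and a fixed $t>0$, the largest eigenvalue of $N+tww^T$ tends to $t+1/t$ if $t>1$, and to $2$ otherwise. Each further eigenvalue of fixed index tends to $2$ (Benaych-Georges and Nadakuditi, 2011, Theorem 2.1).

The sum of the $k$ largest eigenvalues of $N+tww^T$ is convex in $t$. By the third fact its limit is differentiable, with derivative $(1-t^{-2})_+$. Let $v_1,\ldots,v_k$ be the leading eigenvectors of $X^TX$. Then $\sum_{l\le k}(v_l^Tw)^2$ is a subgradient at $t_n$, so it equals $(1-\theta^{-2})_++o_P(1)$.

All eigenvalues of $X^TX$ are at least $\mathrm{sv}_n(E)^2=(1-o_P(1))p$. Therefore

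$$\lambda u^T\hat Pu\le\frac{\lambda\|z\|^2}{\mathrm{sv}_n(E)^2}\sum_{l\le k}(v_l^Tw)^2=(\theta^2-1)_++o_P(1).$$

The left side is always at most $\lambda$. Outside an event of probability $e^{-cp}$, it is at most $2\lambda\|z\|^2/p$, which is uniformly integrable. This proves (14). ∎

#### D.3 Proof of the lower bounds in Theorem 4.5

Take $\sigma^2=|f^{(j)}|/\mathbb E|f^{(j)}|$ for $\mathcal P(\Lambda)$, and $\sigma=1$ for $\mathcal P_{\rm ind}(\Lambda)$. Reveal all the factors. A sufficient statistic for $u$ is

$$X=\sqrt{\mathcal I}\,u+g,\qquad g\sim N(0,I_{p'}),\qquad \mathcal I=\lambda\sum_i(f_i^{(j)})^2/\sigma_i^2.$$

By the law of large numbers, $\mathcal I/p$ equals $(\mathbb E|f^{(j)}|)^2/d_j+o_P(1)$ in the first case and $1/d_j+o_P(1)$ in the second.

The posterior density of $u$ is proportional to $\exp(\sqrt{\mathcal I}\,u^TX)$. It is invariant under rotations that fix $X$, and its even part increases with $|u^TX|$. So $X/\|X\|$ is a leading eigenvector of $\mathbb E[uu^T\mid X]$, and hence is the Bayes estimator. Its squared inner product with $u$ is $\mathcal I/(\mathcal I+p)+o_P(1)$. This gives both lower bounds. ∎
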